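# The Decision List Machine Bound: A Counterexample and a Short Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

Sokolova, Marchand, Japkowicz and Shawe-Taylor (2002) state a generalization bound for the decision list machine that depends on the observed size of each class. We show that it is false for their own algorithm, so no proof of it at full strength exists. On a noise-free problem, it certifies an error below 0.19 for a classifier whose error is at least 0.49. The bound becomes true when its counting factor is replaced by the expected value of that factor, and a union bound then proves it. We also recover the original inequality, with its original constants, on samples that pass an explicit test.

## 1 Introduction

The decision list machine (DLM) was proposed by Sokolova et al. (2002) as an extension of the set covering machine (SCM) of Marchand and Shawe-Taylor (2002). Their main result, Theorem 1, is a sample compression bound. It involves a factor $B_\lambda$ that counts the ways of choosing the compression set and the training errors *within each class*. Their Theorem 2 is a variant for a larger set of features.

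The closest earlier work is that of Hussain et al. (2007). They showed that the analogous class-dependent bound for the SCM is incorrect, and gave a valid class-dependent bound for general compression algorithms. The credit for detecting this kind of error is theirs. Marchand and Sokolova (2005) bound the error of the DLM without using the observed class sizes.

We do not give a simpler proof of the DLM theorem as stated, because both it and its variant are false (section 5). We prove instead, in section 4, that both hold once $B_\lambda$ is replaced by its mean, with every other term unchanged. The proof is the union bound of Littlestone and Warmuth (1986) and Floyd and Warmuth (1995), with each term weighted by the probability that its labels are the required ones. It needs none of the class-conditional error rates, conditioning on the output of the algorithm, or summation over class sizes found in the original argument. We claim neither a new general technique nor a numerical improvement on Hussain et al. (2007).

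## 2 The Decision List Machine

The training set $S$ is a sequence of $m$ independent examples $(\mathbf x,y)$ from a fixed distribution, with $\mathbf x$ in a metric space $(X,d)$ and $y\in\{0,1\}$. It has $m_p$ positive and $m_n$ negative examples. We write $p=P\{y=1\}\in(0,1)$ and $\mathrm{er}(f)=P\{f(\mathbf x)\ne y\}$.

A *rule* consists of a region of $X$ and an output label. A DLM is a list of $r\ge1$ rules. An input receives the output of the first rule whose region contains it. If there is no such rule, it receives the opposite of the last rule's output.

The algorithm **BuildDLM** of Sokolova et al. (2002) grows the list greedily. Call an example *remaining* if it lies in none of the regions chosen so far. A candidate rule gains 1 for each remaining example in its region that it labels correctly. It loses a penalty for each one that it labels wrongly: $p_p$ for a positive example and $p_n$ for a negative one. The total is its *usefulness*. The algorithm appends a most useful rule, and repeats until it has $s$ rules or one class has no remaining examples.

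## 3 Data-Dependent Balls

Each rule is built from two distinct remaining examples, a *center* $(\mathbf x,y)$ and a *border* $(\mathbf x',y')$. Its radius is $\rho=d(\mathbf x,\mathbf x')$, and it uses one of two *sides*.

| Side | Original types | Requirement | Region | Output |
|---|---|---|---|---|
| inside | $\mathcal P_i,\mathcal N_i$ | $y'\ne y$ and $\rho>0$ | $\{\mathbf z:d(\mathbf x,\mathbf z)<\rho\}$ | $y$ |
| outside | $\mathcal P_o,\mathcal N_o$ | $y'=y$ | $\{\mathbf z:d(\mathbf x,\mathbf z)>\rho\}$ | $1-y$ |

The strict inequalities stand for the vanishingly small offset of the radius in the original definition. On either side, the output differs from the label of the border.

The centers and borders form the *compression set*. Throughout, $A$ denotes **BuildDLM** under the hypothesis of the original theorems, namely that $A(S)$ makes no error on its compression set. Nothing is claimed about samples on which no rule can be formed.

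## 4 Bound on the Generalization Error

The *counts* of $A(S)$ are $\mathbf v=(c_p,c_n,b_p,b_n,k_p,k_n)$. They give the numbers of positive and negative centers, of borders that are not centers, and of training errors. Put

$$c=c_p+c_n,\qquad \lambda=c+b_p+b_n,\qquad k=k_p+k_n,$$
$$t_p=c_p+b_p+k_p,\qquad t_n=c_n+b_n+k_n,\qquad t=t_p+t_n,\qquad g=m-t.$$

The original bounds use the quantities

$$B_\lambda=\binom{m_p}{c_p}\binom{m_p-c_p}{b_p}\binom{m_p-c_p-b_p}{k_p}\binom{m_n}{c_n}\binom{m_n-c_n}{b_n}\binom{m_n-c_n-b_n}{k_n},$$

$$\delta_\lambda=\delta\prod_{i=1}^6\frac{6}{\pi^2(v_i+1)^2},$$

where $\delta\in(0,1]$. Since $\sum_{j\ge1}j^{-2}=\pi^2/6$, the numbers $\delta_\lambda$ sum to $\delta$ over all $\mathbf v$. Define

$$\varepsilon(M)=1-\exp\left\{\frac{-1}{m-\lambda-k}\left(\ln M+\ln\frac1{\delta_\lambda}\right)\right\}.$$

When $g=0$ we set $\varepsilon(M)=1$ and there is nothing to prove. When $g\ge1$, the inequality $\mathrm{er}(f)\le\varepsilon(M)$ is equivalent to $(1-\mathrm{er}(f))^g\ge\delta_\lambda/M$.

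Theorems 1 and 2 of Sokolova et al. (2002) assert, respectively, that with probability at least $1-\delta$,

$$\mathrm{er}(A(S))\le\varepsilon(r!\,B_\lambda)\qquad\text{for inside rules,}\tag{1}$$

$$\mathrm{er}(A(S))\le\varepsilon\big(\lambda(2c)^rB_\lambda\big)\qquad\text{for rules of both sides.}\tag{2}$$

For fixed $\mathbf v$, the factor $B_\lambda$ is still random, because it depends on $m_p$. We replace it by

$$\overline B_\lambda=\frac{m!}{c_p!\,c_n!\,b_p!\,b_n!\,k_p!\,k_n!\,g!}\;p^{t_p}(1-p)^{t_n},$$

which the proof below identifies as its mean.

We first rebuild $A(S)$ from its compression set and a *message*. The construction is that of Sokolova et al. (2002), with all four types treated at once. The message lists the center and side of each rule, naming each center by its rank among the centers in the order of $S$. This determines all the outputs.

Suppose that the first $j-1$ regions are known. Let $W$ be the set of compression examples that lie in none of them and whose label differs from the output of rule $j$. The border of rule $j$ is in $W$. No member of $W$ lies in region $j$, since it would be misclassified. Hence the radius is the least distance from the center to a member of $W$ for an inside rule, and the greatest such distance for an outside rule. This recovers $A(S)$. On inputs where the procedure is undefined, we let it return a constant classifier.

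An inside rule contains its own center, which therefore cannot be used again. So with inside rules only, $r=c$ and there are $r!$ possible messages.

**Theorem 1** *Let $A$ use inside rules only. For every distribution as above and every $\delta\in(0,1]$, with probability at least $1-\delta$,*

$$\mathrm{er}(A(S))\le1-\exp\left\{\frac{-1}{m-\lambda-k}\left(\ln\overline B_\lambda+\ln(r!)+\ln\frac1{\delta_\lambda}\right)\right\}.$$

**Proof** Fix counts $\mathbf v$, a message $\sigma$ and a number $\theta>0$. A *pattern* $T$ is a list of six disjoint subsets of $\{1,\dots,m\}$ with sizes $\mathbf v$, proposed as the positions of the six kinds of examples. It *fits* $S$ if the labels at these positions are the proposed ones. Exactly $B_\lambda$ patterns fit, and each pattern fits with probability $p^{t_p}(1-p)^{t_n}$. Thus

$$\mathbb E B_\lambda=\sum_TP\{T\text{ fits}\}=\overline B_\lambda .$$

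Fix $T$ and reveal the examples at its positions. This decides whether $T$ fits, and it determines the classifier $f_T$ rebuilt with $\sigma$. The other $g$ examples are independent of those revealed, so $f_T$ is correct on all of them with probability $(1-\mathrm{er}(f_T))^g$. Therefore

$$P\{T\text{ fits},\ f_T\text{ is correct outside }T,\ (1-\mathrm{er}(f_T))^g<\theta\}\le\theta\,P\{T\text{ fits}\}.$$

The actual pattern of $A(S)$ fits, and $A(S)$ is correct outside it. Summing over $T$ gives

$$P\{A(S)\text{ has counts }\mathbf v,\text{ is rebuilt with }\sigma,\text{ and }(1-\mathrm{er}(A(S)))^g<\theta\}\le\theta\,\overline B_\lambda.\tag{3}$$

Take $\theta=\delta_\lambda/(r!\,\overline B_\lambda)$ and sum over the $r!$ messages and over $\mathbf v$. The total is at most $\sum_{\mathbf v}\delta_\lambda=\delta$. ∎

The factor $\overline B_\lambda$ involves the unknown $p$. It may be replaced by $\binom mc\binom{m-c}{\lambda-c}\binom{m-\lambda}k$, which bounds $B_\lambda$ on every sample and hence bounds its mean. To stay closer to (1), we can instead estimate $p$. We use the inequality of Hoeffding (1963): a binomial variable $Z$ with $m$ trials satisfies $P\{|Z-\mathbb EZ|\ge a\}\le2e^{-2a^2/m}$ for all $a>0$.

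**Corollary 2** *Let $A$ use inside rules only, and put*

$$D=\sqrt{\frac m2\ln\frac{10}\delta},\qquad \Gamma=\frac12\left(\frac{m_p+D}{m_p-t_p+1}\right)^{t_p}\left(\frac{m_n+D}{m_n-t_n+1}\right)^{t_n}.$$

*With probability at least $1-\delta$, we have $\mathrm{er}(A(S))\le\varepsilon(\Gamma\,r!\,B_\lambda)$. In particular, the probability that $\Gamma\le1$ and the original inequality (1) fails is at most $\delta$.*

**Proof** Every center lies in some region, whereas the border of the last rule lies in none. So only counts with $c\ge1$ and $b_p+b_n\ge1$ occur. Their weights $\delta_\lambda$ sum to at most $(1-36/\pi^4)^2\delta<2\delta/5$. Taking $\theta=2\delta_\lambda/(r!\,\overline B_\lambda)$ in (3) therefore gives $\mathrm{er}(A(S))\le\varepsilon(r!\,\overline B_\lambda/2)$, except with probability at most $4\delta/5$.

Except with probability at most $\delta/5$, we also have $|m_p-mp|\le D$. In that case, writing $(a)_j=a(a-1)\cdots(a-j+1)$,

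$$\frac{\overline B_\lambda}{B_\lambda}=\frac{(m)_t\,p^{t_p}(1-p)^{t_n}}{(m_p)_{t_p}(m_n)_{t_n}}\le\left(\frac{mp}{m_p-t_p+1}\right)^{t_p}\left(\frac{m(1-p)}{m_n-t_n+1}\right)^{t_n}\le2\Gamma .$$

The result follows because $\varepsilon$ is nondecreasing. ∎

The factor $\Gamma$ is computable from the training data. Let $\mu=\min(m_p,m_n)$. For $t<\mu$, the inequality $\ln(1+u)\le u$ gives

$$\ln(2\Gamma)\le\frac{t(t+D)}{\mu-t}.$$

Hence the test $\Gamma\le1$ is passed whenever $t(t+D)\le(\mu-t)\ln2$. Moreover, for $t\le\mu/e$ we have $B_\lambda\ge\binom{m_p}{t_p}\binom{m_n}{t_n}\ge e^t$, so that $\ln\Gamma\le\frac{t+D}{\mu-t}\ln B_\lambda$. The correction is thus a vanishing fraction of $\ln B_\lambda$ whenever $t+D=o(\mu)$.

Inequality (3) holds equally when outside rules are allowed. A center may then serve several rules, so only the sum over messages changes. The original argument encodes $r$ with $\log_2\lambda$ bits, which presupposes $r\le\lambda$. We do not need that assumption.

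**Theorem 3** *Let $A$ use rules of both sides. With probability at least $1-\delta$,*

$$\mathrm{er}(A(S))\le\varepsilon\big(\lambda(2c)^r\,\overline B_\lambda\big).$$

**Proof** Two consecutive rules with the same center and side have the same set $W$, so they coincide. Deleting the repeated entry from the message preserves the rebuilt classifier and lowers the bound. It therefore suffices to treat messages without immediate repeats. There are at most $2c(2c-1)^{r-1}$ of length $r$, and $r\ge c$ because every center appears.

Take $\theta=\delta_\lambda/(\lambda(2c)^r\overline B_\lambda)$ in (3). For fixed $\mathbf v$, the sum over messages is at most

$$\frac{\delta_\lambda}\lambda\sum_{r\ge c}\Big(1-\frac1{2c}\Big)^{r-1}=\frac{2c}\lambda\Big(1-\frac1{2c}\Big)^{c-1}\delta_\lambda\le\frac32\,\delta_\lambda .$$

For $c=1$, the last step uses $\lambda\ge2$. For $c\ge2$, it uses $\lambda\ge c$ and the fact that the power equals $3/4$ at $c=2$ and is at most $e^{-1/3}<3/4$ thereafter. Summing over counts with $c\ge1$ gives at most $\frac32(1-36/\pi^4)\delta<\delta$. ∎

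## 5 A Counterexample on Artificial Data

The factor $B_\lambda$ is small when a classifier errs on almost none of a class, but also when it errs on almost all of it. Early stopping makes **BuildDLM** return classifiers of the second kind.

**Theorem 4** *Let $x$ be uniform on $[0,100)$ with the usual distance, let $y=\lfloor x\rfloor\bmod2$, and let $m=10^6$. Run $A$ with $s=1$ and $p_p=p_n=\infty$, using inside rules only or rules of both sides, and breaking ties arbitrarily. With probability at least $1-10^{-5}$, we have $\mathrm{er}(A(S))\ge0.49$, while the right-hand sides of (1) and (2) are below $0.19$ for every $\delta\in[e^{-400},1]$. The same holds for any finite penalties of at least $m$.*

**Proof** A DLM with one rule is constant on an interval and takes the opposite value elsewhere. Within any interval, the lengths occupied by the two classes differ by at most 1. So the misclassified set has length at least $50-1$, and $\mathrm{er}(A(S))\ge0.49$.

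Let $G$ be the event that each of the 100 cells $[j,j+1)$ holds between 7000 and 13000 examples. By Hoeffding's inequality, $P(G)\ge1-200e^{-18}>1-10^{-5}$. Assume that $G$ occurs.

Consider an inside rule whose border is a nearest example of the opposite class. It has usefulness at least 1, and its one-rule DLM is correct on its center and border. Any rule that mislabels an example in its region has negative usefulness. So the region of the selected rule contains only examples of the class that it outputs. We take this class to be the positive one; the other case is the mirror image.

These examples all lie in one cell. Indeed, an interval that meets two positive cells contains a whole negative cell. If the region is the complement of an interval, the same argument applies to its right piece. Its left piece holds no positive example, since it would then contain the negative cell $[0,1)$.

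Consequently $k_n=0$, and at most 13000 positive examples are correctly classified. Also $r=c=1$ and $\lambda=2$. Using $\binom nj=\binom n{n-j}$ and $\binom nj\le(en/j)^j$, we obtain

$$\begin{aligned}
g&\ge m_n-2\ge349998,\\
\ln B_\lambda&\le\ln\left[m^2\binom m{13000}\right]\le2\ln m+13000\ln\frac{em}{13000}<69500,\\
\ln(1/\delta_\lambda)&\le6\ln(\pi^2/6)+2\ln\big(4(m+1)\big)+400<440.
\end{aligned}$$

The message terms are $\ln(r!)=0$ in (1) and $\ln(\lambda(2c)^r)=\ln4<2$ in (2). Both right-hand sides are therefore less than

$$1-\exp(-69942/349998)<1-e^{-0.2}<0.19.\qquad∎$$

At $\delta=0.05$, for example, the original inequalities fail with probability above $0.9999$.

Fixing the class sizes and counts in advance does not rescue them. The pair $(m_p,\mathbf v)$ takes at most $(m+1)^7<e^{97}$ values, so one value occurs together with $G$ with probability above $e^{-98}$. Take that value and $\delta=e^{-400}$. The joint probability of observing it and violating the bound exceeds $\delta$, and the conditional probability of a violation is 1.

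The faulty step in the original proof is the formula for the probability denoted there by $P'_{\mathbf m}$. That probability is conditioned on the class sizes. Yet the formula includes the factor $\binom g{m_p-t_p}p^{m_p-t_p}(1-p)^{m_n-t_n}$ for the chance of obtaining those sizes, and this factor is exponentially small in our example. In effect, $B_\lambda$ counts patterns after all labels are known, while $(1-\mathrm{er}(f))^g$ is a probability computed before they are known. Theorem 1 computes both before the labels are known, which is why $\overline B_\lambda$ takes the place of $B_\lambda$.

## References

Sally Floyd and Manfred Warmuth. Sample compression, learnability, and the Vapnik-Chervonenkis dimension. *Machine Learning*, 21(3):269–304, 1995.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

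Zakria Hussain, François Laviolette, Mario Marchand, John Shawe-Taylor, Spencer Charles Brubaker, and Matthew D. Mullin. Revised loss bounds for the set covering machine and sample-compression loss bounds for imbalanced data. *Journal of Machine Learning Research*, 8:2533–2549, 2007.

Nick Littlestone and Manfred Warmuth. Relating data compression and learnability. Technical report, University of California Santa Cruz, 1986.

Mario Marchand and John Shawe-Taylor. The set covering machine. *Journal of Machine Learning Research*, 3:723–746, 2002.

Mario Marchand and Marina Sokolova. Learning with decision lists of data-dependent features. *Journal of Machine Learning Research*, 6:427–451, 2005.

Marina Sokolova, Mario Marchand, Nathalie Japkowicz, and John Shawe-Taylor. The decision list machine. In *Advances in Neural Information Processing Systems 15*, pages 945–952, 2002.
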